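Claude

*Autonomous unpublished manuscript*

*Mathematics*

# Estimates of Conditional Densities under an Unobserved Non-Markov Controlling Sequence and the Exact Order of Their Accuracy

**ABSTRACT:** Observations $X_1,\dots,X_n$ are independent given an unobserved controlling sequence with at most $K$ states, and have an unknown density $f_k$ in state $k$. We estimate the densities $f_k$ themselves, without a model for the controlling sequence. They are bounded, lie in a known Sobolev ball of order $s$ on $[0,1]$, and each keeps a known distance from the convex hull of the others. Let the share of time windows of length $\ell$ that miss a given state be at most $\tau(\ell)$, and let the frequency of each state be at most a rational $p\in(1/K,1)$. If $\tau(\ell)=1$ for $\ell<(K-1)/(1-p)$ and the class of densities is not too narrow, the minimax $L_2$ error at a fixed confidence level above $3/4$ has the exact order
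$$n^{-s/(2s+1)}+\inf_{\ell\ge 1/p}\big(\tau(\ell)+n^{-1/2}\big)^{1/\lfloor p\ell\rfloor}.$$
It is attained by one estimate that uses neither $\tau$ nor $p$. Uniformly consistent estimation over such a class is therefore possible exactly when $\inf_\ell\tau(\ell)^{1/\ell}=0$. We also give three classes of stationary models within which the conditional distributions are identifiable without smoothness.

**Key words:** conditionally independent sequence, projection estimate, return time, minimax rate, identifiability

In [1], a kernel estimate of the mixture $p_1f_1+p_2f_2$ of two unknown conditional densities was studied under a condition on the frequencies of the controlling sequence. Here we ask what must be known about such frequencies in order to recover the conditional densities separately. The Markov property turns out to be unnecessary. It can be replaced by the requirement that long absences of a state be rarer than geometric.

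Consider a two-component sequence $\{\xi_t,X_t\}_{t\ge1}$ with $\xi_t\in\{1,\dots,r\}$. Only $X_1,\dots,X_n$ are observed.

**Definition 1** (see [1, 2]). The sequence $\{X_t\}$ is conditionally independent and controlled by $\{\xi_t\}$ if, given the trajectory $\bar\xi=(\xi_1,\dots,\xi_n)$, the variables $X_1,\dots,X_n$ are independent and $X_t$ has a distribution $F_{\xi_t}$ that depends only on $\xi_t$.

We write $f_k$ for the density of $F_k$ and $\nu_n(k)$ for the number of times $t\le n$ with $\xi_t=k$. In Theorems 1 and 2 the trajectory is an arbitrary fixed word, and probabilities are conditional on it.

**Definition 2.** A window of length $\ell\le n$ is a set of times $\{t+1,\dots,t+\ell\}$, taken modulo $n$. We denote by $\pi_k(\ell,m)$ the share of the $n$ windows of length $\ell$ in which the state $k$ occurs at most $m$ times.

## Known facts about the recovery of conditional densities.

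If the $\xi_t$ are independent and identically distributed, the observations determine only the mixture. If $\{\xi_t\}$ is an ergodic Markov chain with an invertible transition matrix, distinct densities $f_k$ are identifiable [3, 4]. For such chains and linearly independent densities, the rate $n^{-s/(2s+1)}$ is attainable up to logarithms [5, 6]. The approach to independence is studied for two states in [7].

Without the Markov property, the law of the observations does not in general determine the $F_k$ [8]. Positive results are known when the $f_k$ are translates of one density [9] and when the observations come in known groups with a common state [10]. A signal of zero entropy can also be separated from additive independent noise [11]. We use none of these structures, and we do not require linear independence. We know of no earlier minimax result for classes of trajectories restricted only by their window frequencies.

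Several ingredients have precedents. The first step of our estimate is a subspace method, as in [12]. Recovering components as vertices of a convex set is familiar from nonnegative matrix factorization [13]. An infimum of ratios with confidence corrections was used for mixture proportions in [14].

We use the following notation. The norm and inner product are those of $L_2[0,1]$ and its tensor powers, and $d_H$ is the Hausdorff distance between finite sets. Put $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos\pi jx$, and $S_j=\operatorname{span}(\varphi_0,\dots,\varphi_j)$.

Fix an integer $K\ge2$ and numbers $s>0$, $B\ge1$, $0<\delta\le1$, and put $\psi_n=n^{-s/(2s+1)}$. A finite family is in *$\delta$-convex position* if each member is at distance at least $\delta$ from the convex hull of the others. Let $\mathcal F$ consist of the families $\mathbf f=\{f_1,\dots,f_r\}$, $2\le r\le K$, of densities on $[0,1]$ that are in $\delta$-convex position and satisfy
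$$f_k\le B,\qquad \sum_{j\ge1}j^{2s}\langle f_k,\varphi_j\rangle^2\le B^2 .$$
In particular, $\|f_k\|\le\sqrt B$ and $\operatorname{dist}(f_k,S_j)\le Bj^{-s}$.

For a finite-dimensional space $S$ of continuous functions with an orthonormal basis $(e_i)$, put $\mathbf e_S(x)=\sum_i e_i(x)e_i$. If $\Pi_S$ is the orthogonal projection onto $S$, then
$$E\,\mathbf e_S(X_t)=\Pi_Sf_{\xi_t},\qquad E\|\mathbf e_S(X_t)\|^2\le B\dim S .$$

**Lemma.** *Let $U_1,\dots,U_n$ be random elements of a Hilbert space with $E\|U_t\|^2\le a$. Suppose that, for each $t$, the elements $U_t$ and $U_{t'}$ are independent for all but at most $2\ell$ values of $t'$. Then*
$$E\Big\|\frac1n\sum_t(U_t-EU_t)\Big\|^2\le \frac{2\ell a}{n}.$$

Indeed, the expanded square has at most $2\ell n$ terms with nonzero mean, and each of these means is at most $a/n^2$.

## Main Results.

The estimate rests on the following observation. If $\langle g,f_k\rangle=0$, then the product of the $g(X_t)$ over any window containing the state $k$ has mean zero. If $g$ has a positive mean in every state, the mean of this product decreases at most geometrically with the length of the window. Fast returns to the states therefore reveal the boundary of the convex hull of $\mathbf f$.

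Fix $\alpha\in(0,1)$. To split the sample, take independent variables $\kappa_1,\dots,\kappa_n$, uniform on $\{0,2\}$ and independent of the data, and put $\kappa_t'=2-\kappa_t$. Time indices are taken modulo $n$.

*Step 1: a subspace.* Let $J$ be the least positive integer with $BJ^{-s}\le\delta/4$. Put $\lambda=1/(16(J+1))$ and $a_n=K+\lceil n^{1/(2s+1)}\rceil$. For a word $w\in\{0,\dots,J\}^j$ of length $|w|=j$, $0\le j<n$, define the weighted projection estimate
$$\hat g_w=\frac1n\sum_{t=1}^n\Big(\prod_{i=1}^j\kappa_{t+i}\varphi_{w_i}(X_{t+i})\Big)\kappa_{t+j+1}\,\mathbf e_{S_{a_n}}(X_{t+j+1}).$$
Let $H$ be a $K$-dimensional subspace of $S_{a_n}$ minimizing $\sum_w\lambda^{|w|}\operatorname{dist}^2(\hat g_w,H)$. Let $\mu$ be the uniform distribution on its unit sphere.

*Step 2: the support function.* Put $A=2+\sqrt B$ and $\sigma_\ell=\big(8A\sqrt{B(K+1)}\big)^\ell(\alpha n)^{-1/2}$. For a unit vector $\theta\in H$ define
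$$\hat Z_\ell(\theta,x)=\frac1n\sum_{t=1}^n\prod_{i=1}^\ell\kappa'_{t+i}\big(\theta(X_{t+i})-x\big),\qquad \hat W_\ell=-\frac1\ell\,\frac{\partial\hat Z_\ell}{\partial x},$$
$$\hat h(\theta)=\inf\Big\{x+\frac{|\hat Z_\ell(\theta,x)|+\sigma_\ell}{\hat W_\ell(\theta,x)-\sigma_\ell}\Big\}. \tag{1}$$
The infimum is over $1\le\ell\le n$ and $|x|\le A-1$ for which the denominator is positive, with $\inf\emptyset=\infty$.

*Step 3: the vertices.* Call $V\subset H$ admissible if it consists of between $2$ and $K$ points of norm at most $\sqrt B$ in $(\delta/2)$-convex position. Let $4\beta$ be the $\mu$-measure of a cap $\{\theta:\|\theta-\theta_0\|\le\delta/(4\sqrt B)\}$, where $\|\theta_0\|=1$. Put
$$h_V(\theta)=\min_{v\in V}\langle\theta,v\rangle,\qquad D(V)=\inf\{u\ge0:\ \mu(|\hat h-h_V|>u)\le\beta\}.$$
The estimate $\hat{\mathbf f}_n$ minimizes $D$ over a fixed finite $1/n$-net, in the distance $d_H$, of the admissible subsets of $H\cong\mathbb R^K$.

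The construction uses only $K,s,B,\delta$ and $\alpha$.

**Theorem 1.** *There is a constant $C=C(K,s,B,\delta)$ such that, for every $n$, every $\mathbf f\in\mathcal F$ and every trajectory $\bar\xi$, with probability at least $1-\alpha$,*
$$d_H(\hat{\mathbf f}_n,\mathbf f)\le C\max_{k\le r}\ \min_{1\le m\le\ell\le n}\left\{\frac{C^\ell\psi_n}{\sqrt\alpha}+\left(C^\ell\,\frac{\pi_k(\ell,0)+(\alpha n)^{-1/2}}{\pi_k(\ell,m)}\right)^{1/m}\right\}. \tag{2}$$

A ratio with zero denominator is read as $\infty$. When the left side is below $\delta/4$, the set $\hat{\mathbf f}_n$ has exactly $r$ elements, one near each $f_k$.

**Proof.** The constants $C_1,C_2$ below depend only on $K,s,B,\delta$, and $C$ is chosen large in terms of the same quantities. Write the right side of (2) as $C\varepsilon$. The left side never exceeds $2\sqrt B$, so we may assume $\varepsilon\le\delta/4$. For each $k$ there is then a pair $(\ell,m)$, depending on $k$, with
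$$C^\ell\psi_n/\sqrt\alpha\le\varepsilon,\qquad C^\ell\big(\pi_k(\ell,0)+(\alpha n)^{-1/2}\big)\le\varepsilon^m\pi_k(\ell,m)\le1. \tag{3}$$

*(a) The random errors.* For $|w|=j$ put
$$g_w=\frac1n\sum_t\Big(\prod_{i=1}^j\langle\varphi_{w_i},f_{\xi_{t+i}}\rangle\Big)f_{\xi_{t+j+1}},\qquad R^2=\sum_w\lambda^{|w|}\|\hat g_w-g_w\|^2 .$$
The mean of $\hat g_w$ is the projection of $g_w$ onto $S_{a_n}$. By the Lemma,
$$E\|\hat g_w-g_w\|^2\le \frac{4(j+1)4^jB(a_n+1)}{n}+2^jB^2a_n^{-2s}\le C_18^j\psi_n^2 .$$
Hence $ER^2\le2C_1\psi_n^2$, and with probability at least $1-\alpha/2$,
$$R\le C_2\psi_n/\sqrt\alpha. \tag{4}$$

Next let $S=H+\mathbb R\varphi_0$, and put
$$\hat M_\ell=\frac1n\sum_t\bigotimes_{i=1}^\ell\kappa'_{t+i}\mathbf e_S(X_{t+i}),\qquad M'_\ell=\frac1n\sum_t\bigotimes_{i=1}^\ell\kappa'_{t+i}f_{\xi_{t+i}},\qquad M_\ell=EM'_\ell .$$
Condition on all $\kappa_t$ and on the $X_t$ with $\kappa_t=2$. This fixes $S$. The vectors $\kappa_t'\mathbf e_S(X_t)$ remain independent, and the conditional mean of $\hat M_\ell$ is $\Pi_S^{\otimes\ell}M_\ell'$. Applying the Lemma conditionally to $\hat M_\ell$ and unconditionally to $M'_\ell$ gives
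$$E\|\hat M_\ell-\Pi_S^{\otimes\ell}M_\ell\|^2\le\frac{2\ell(4B(K+1))^\ell+2\ell(2B)^\ell}{n}\le\frac{(16B(K+1))^\ell}{n}.$$
Thus $A^\ell\|\hat M_\ell-\Pi_S^{\otimes\ell}M_\ell\|>\sigma_\ell$ has probability at most $\alpha4^{-\ell}$.

Define
$$Z_\ell(\theta,x)=\frac1n\sum_t\prod_{i=1}^\ell\big(\langle\theta,f_{\xi_{t+i}}\rangle-x\big),\qquad W_\ell=-\frac1\ell\,\frac{\partial Z_\ell}{\partial x}.$$
The numbers $\hat Z_\ell$ and $Z_\ell$ are the inner products of $\hat M_\ell$ and $M_\ell$ with $(\theta-x)^{\otimes\ell}$. For $\hat W_\ell$ and $W_\ell$, one factor is replaced by $1$ and its position is averaged. Since $\theta-x\in S$ and $\|\theta-x\|\le A$, with probability at least $1-\alpha/3$ we have
$$|\hat Z_\ell-Z_\ell|\le\sigma_\ell,\qquad|\hat W_\ell-W_\ell|\le\sigma_\ell \tag{5}$$
for all $\ell\le n$, all unit $\theta\in H$ and all $|x|\le A-1$. From now on assume (4) and (5).

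*(b) Every $f_k$ is within $\varepsilon$ of $H$.* All $g_w$ lie in the span of $\mathbf f$, whose projection onto $S_{a_n}$ has dimension at most $K$. So the minimum in Step 1 is at most $R^2$, and
$$\sum_w\lambda^{|w|}\operatorname{dist}^2(g_w,H)\le4R^2. \tag{6}$$

Let $k$ maximize $\operatorname{dist}(f_k,H)$, call the maximum $\Delta$, and take $\ell$ from (3). The projections of the densities onto $S_J$ are in $(\delta/2)$-convex position. Take a unit vector of $S_J$ separating the projection of $f_k$ from the others, and subtract a constant. This gives $\chi\in S_J$ with
$$\|\chi\|\le A,\qquad\langle\chi,f_k\rangle=0,\qquad\delta/2\le\langle\chi,f_i\rangle\le2\sqrt B\quad(i\ne k).$$
Put $u_t=\langle\chi,f_{\xi_t}\rangle$ and $z_j=n^{-1}\sum_tu_{t+1}\cdots u_{t+j}$, with $z_0=1$. By (3), for large $C$,
$$z_\ell\le(2\sqrt B)^\ell\pi_k(\ell,0)<(\delta/8)^\ell .$$
Hence for some $j<\ell$ we have $z_j\ge(\delta/8)^j$ and $z_{j+1}<(\delta/8)^{j+1}$. Consider
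$$G=\frac1n\sum_tu_{t+1}\cdots u_{t+j}\,f_{\xi_{t+j+1}}=z_j\sum_iq_if_i ,$$
where $(q_i)$ is a probability vector. Since $\langle\chi,G\rangle=z_{j+1}$, we get $(1-q_k)\delta/2\le z_{j+1}/z_j\le\delta/8$. Thus $q_k\ge3/4$, and so $\operatorname{dist}(G,H)\ge z_j\Delta/2$.

On the other hand, $G=\sum_{|w|=j}\big(\prod_i\langle\chi,\varphi_{w_i}\rangle\big)g_w$. By (6) and the Cauchy–Schwarz inequality, $\operatorname{dist}(G,H)\le2A^j\lambda^{-j/2}R$. Using (4), (3) and $j<\ell$, we obtain, for large $C$,
$$\Delta\le4\Big(\frac{8A}{\delta\sqrt\lambda}\Big)^jR\le\varepsilon. \tag{7}$$
In particular, $V_0=\Pi_H\mathbf f$ is admissible. Write $h(\theta)=h_{V_0}(\theta)=\min_k\langle\theta,f_k\rangle$.

*(c) Accuracy of $\hat h$.* We first show that $\hat h\ge h$. A term of (1) with $x\ge h(\theta)$ is clearly at least $h(\theta)$. If $x<h(\theta)$, every factor in $Z_\ell$ is at least $h(\theta)-x>0$, so $Z_\ell\ge(h(\theta)-x)W_\ell$. By (5), the ratio in (1) is at least $Z_\ell/W_\ell$, and the term is again at least $h(\theta)$.

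Put $\gamma=\beta\delta/K^3$. Call $\theta$ regular if the numbers $\langle\theta,f_i\rangle$ differ pairwise by at least $\gamma$. We show that $\hat h(\theta)\le h(\theta)+\varepsilon$ for regular $\theta$.

Let $k$ attain the minimum $h(\theta)$, take $(\ell,m)$ from (3), and put $Q(y)=Z_\ell(\theta,h(\theta)-y)$ for $y\ge0$. Only windows missing $k$ contribute to $Q(0)$. A window with at most $m$ visits to $k$ contributes at least $\gamma^\ell\varepsilon^m/n$ to $Q(\varepsilon)$. Therefore
$$Q(0)\le(2\sqrt B)^\ell\pi_k(\ell,0),\qquad Q(\varepsilon)\ge\gamma^\ell\varepsilon^m\pi_k(\ell,m).$$
For large $C$, (3) now gives $Q(\varepsilon)>e^\ell(Q(0)+4\sigma_\ell)$.

Apply the mean value theorem to $\log(Q+4\sigma_\ell)$, noting that $Q'=\ell W_\ell$. It yields a point $x\in(h(\theta)-\varepsilon,h(\theta))$ at which $\varepsilon W_\ell>Z_\ell+4\sigma_\ell$. Here $|x|\le A-1$, and by (5),
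$$0<|\hat Z_\ell|+\sigma_\ell\le Z_\ell+2\sigma_\ell<\varepsilon(W_\ell-2\sigma_\ell)\le\varepsilon(\hat W_\ell-\sigma_\ell).$$
So $\hat h(\theta)\le x+\varepsilon\le h(\theta)+\varepsilon$.

*(d) The vertices.* On the unit sphere of $\mathbb R^K$ we have the elementary bound
$$\mu\{|\langle\theta,v\rangle|\le u\}\le Ku/\|v\|. \tag{8}$$
The points of $V_0$ are at least $\delta/2$ apart, so the nonregular directions have measure at most $K^3\gamma/\delta=\beta$. By (c), $D(V_0)\le\varepsilon$. Since $|h_V-h_{V'}|\le d_H(V,V')$, it follows that $D(\hat{\mathbf f}_n)\le\varepsilon+1/n\le2\varepsilon$. Hence $|h_{V_0}-h_{\hat{\mathbf f}_n}|\le3\varepsilon$ outside a set of measure at most $2\beta$.

Let $v$ be a point of either of the admissible sets $V_0$ and $\hat{\mathbf f}_n$. Some unit vector $\theta_0$ separates it from the rest of its set with margin $\delta/2$. Therefore $v$ minimizes $\langle\theta,\cdot\rangle$ over its set for all $\theta$ in a cap of measure $4\beta$.

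For directions of total measure at least $2\beta$, some point $v'$ of the other set thus satisfies $|\langle\theta,v-v'\rangle|\le3\varepsilon$. One such $v'$ serves for directions of measure at least $2\beta/K$. By (8), $\|v-v'\|\le3K^2\varepsilon/(2\beta)$. Together with (7), this proves (2). ∎

**Corollary 1.** *Let $\mathbf f\in\mathcal F$ and let $\{\xi_t\}$ be stationary.*

*(i) If*
$$\inf_{\ell\ge1}P\{\nu_\ell(k)=0\}^{1/\ell}=0\quad\text{for every state }k, \tag{9}$$
*then the estimate with $\alpha=1/\log n$ satisfies $d_H(\hat{\mathbf f}_n,\mathbf f)\to0$ in probability.*

*(ii) If $\{\xi_t\}$ is ergodic and every state recurs with bounded gaps, then for fixed $\alpha$ there is a constant $C'$, depending also on the law of $\{\xi_t\}$, such that $\limsup_n P\{d_H(\hat{\mathbf f}_n,\mathbf f)>C'\psi_n\}\le\alpha$.*

**Proof.** (i) Take $m=\ell$ in (2), so that $\pi_k(\ell,m)=1$. We have $E\pi_k(\ell,0)\le P\{\nu_\ell(k)=0\}+\ell/n$. By Jensen's inequality, for fixed $\ell$ the mean of the expression in braces has upper limit at most $CP\{\nu_\ell(k)=0\}^{1/\ell}$. By (9) this can be made arbitrarily small.

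(ii) Take $m=1$ and the least $\ell$ with $P\{\nu_\ell(k)=0\}=0$. Then $\pi_k(\ell,0)\le\ell/n$. By the ergodic theorem, $\pi_k(\ell,1)$ tends to $P\{\nu_\ell(k)\le1\}\ge P\{\nu_{\ell-1}(k)=0\}>0$. ∎

In case (ii) the rate is the same as if the states were observed. The constant is not uniform over controlling sequences, and we now determine the best uniform accuracy.

For $\tau:\mathbb N\to[0,1]$ and $p\in(0,1)$, let $\mathcal T_n(\tau,p)$ be the set of pairs $(\mathbf f,\bar\xi)$ with $\mathbf f\in\mathcal F$ and
$$\pi_k(\ell,0)\le\tau(\ell)+\ell/n,\qquad\nu_n(k)\le pn+K\qquad(k\le r,\ \ell\le n).$$
The terms $\ell/n$ and $K$ allow for end effects. Let $\mathcal R_n(\tau,p)$ be the infimum of the numbers $u$ for which some estimate $V$, possibly randomized, satisfies $P\{d_H(V,\mathbf f)>u\}\le\alpha$ throughout $\mathcal T_n(\tau,p)$. Put
$$\varepsilon_n=\inf_{\ell\ge1/p}\big(\tau(\ell)+n^{-1/2}\big)^{1/\lfloor p\ell\rfloor}.$$
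Letting $\ell\to\infty$ shows that $\varepsilon_n\le1$.

**Theorem 2.** *Let $0<\alpha<1/4$, $B\ge2$ and $\delta\le K^{-s}/12$. Let $p\in(1/K,1)$ be rational, and let $\tau(\ell)=1$ for $\ell<L_0=(K-1)/(1-p)$. Then for all $n$,*
$$c_*(\psi_n+\varepsilon_n)\le\mathcal R_n(\tau,p)\le C_*(\psi_n+\varepsilon_n),$$
*where the positive constants depend neither on $n$ nor on $\tau$. The upper bound is attained by $\hat{\mathbf f}_n$. In particular, for fixed $\tau$, $\mathcal R_n(\tau,p)\to0$ if and only if $\inf_\ell\tau(\ell)^{1/\ell}=0$.*

The condition involving $L_0$ leaves room for the other $K-1$ states when one state has frequency $p$.

**Proof.** *(a) The upper bound.* Let $b$ be the denominator of $p$. Fix $\ell\ge1/p$ and put
$$m=\lfloor p\ell\rfloor,\qquad\eta=\tau(\ell)+n^{-1/2},\qquad\rho=(b\eta)^{1/m}.$$
Note that $\ell\le2Km$. It suffices to show that, with probability at least $1-\alpha$,
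$$d_H(\hat{\mathbf f}_n,\mathbf f)\le C'(\psi_n+\rho),\qquad C'=C'(K,s,B,\delta,\alpha). \tag{10}$$

We may assume $\rho\le c_0$ for a small constant $c_0$. Then $bn^{-1/2}\le c_0^m$, so $b\le c_0\sqrt n$ and $\ell\le K\log n/\log(1/c_0)$. For small $c_0$ this gives
$$\ell\le\sqrt n,\qquad K\ell/n\le1/(2b),\qquad C^\ell\le\psi_n^{-1/2}.$$
The average number of visits to $k$ in a window of length $\ell$ is
$$\ell\nu_n(k)/n\le p\ell+K\ell/n\le m+1-1/(2b).$$
By Markov's inequality, $\pi_k(\ell,m)\ge1/(2b(m+1))$. Also $\pi_k(\ell,0)\le\eta$. So the second term in the braces of (2) is at most $8C^{2K}\alpha^{-1/2}\rho$.

For the first term there are two cases. If $m\le(2s+1)/s$, then $C^\ell$ is bounded by a constant. Otherwise $C^\ell\psi_n\le\psi_n^{1/2}\le n^{-1/(2m)}\le\rho$. This proves (10).

*(b) A least favourable trajectory.* Take $r=K$, $b_0=K^{-s}/6$ and $f_k=1+b_0\varphi_k$. These densities take values in $[3/4,5/4]$ and are in $b_0$-convex position, where $b_0\ge2\delta$. They form a family $\mathbf f\in\mathcal F$.

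Put $\zeta_t=1$ when $\lfloor pt\rfloor>\lfloor p(t-1)\rfloor$, and fill the remaining times with $2,\dots,K$ in cyclic order. Any $\ell$ consecutive times in $\{1,\dots,n\}$ contain at least $\lfloor p\ell\rfloor$ ones and at least $\lfloor(1-p)\ell\rfloor$ other letters. Since $L_0>1/p$, they contain every state when $\ell\ge L_0$.

Put $p_0=p-(1-p)/(K-1)>0$. State $1$ occurs at most $pn$ times, and every other state at most $(p-p_0)n+K$ times. Hence $(\mathbf f,\bar\zeta)\in\mathcal T_n(\tau,p)$.

*(c) The lower bound of order $\varepsilon_n$.* Put $c=p_0/(20K)$ and $\epsilon=c\varepsilon_n$. We compare two hypotheses.

Under $P_0$ the trajectory is $\bar\zeta$, and $f_1$ is replaced by $f_1^*=(1-\epsilon)f_1+\epsilon f_2$. The new family lies in $\mathcal F$ and is at distance $\sqrt2b_0\epsilon$ from $\mathbf f$.

Under $P_1$ the family is $\mathbf f$, and some ones in $\bar\zeta$ are changed at random to twos. Let $\ell^*$ be the least $\ell$ with $\tau(\ell)<n^{-1/2}$, and put $m=\lfloor p\ell^*\rfloor\ge1$. Let $\omega_1,\omega_2,\dots$ be independent Bernoulli variables with mean $\epsilon$, and let $\omega_i=0$ for $i\le0$. Change the $i$-th one to a two when
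$$\omega_i(1-\omega_{i-1}\cdots\omega_{i-m+1})=1,$$
where an empty product equals $1$. Then $m$ successive ones are never all changed. If there is no such $\ell^*$, put $\ell^*=\infty$ and make the change whenever $\omega_i=1$.

We first check that the changed trajectory usually satisfies the constraints. Windows that wrap around are covered by the term $\ell/n$. Among the other windows of length $\ell\ge L_0$, only state $1$ can be missing, and only if $\ell<\ell^*$. For such $\ell$, the expected share of these windows is at most
$$\epsilon^{\lfloor p\ell\rfloor}\le c^{\lfloor p\ell\rfloor}\big(\tau(\ell)+n^{-1/2}\big)\le2c^{\lfloor p\ell\rfloor}\tau(\ell).$$
Each value of $\lfloor p\ell\rfloor$ is taken at most $K$ times. By Markov's inequality, some window constraint fails with probability at most $2Kc/(1-c)\le1/5$. The frequency constraint can fail only if more than $p_0n$ letters are changed, which has probability at most $c/p_0\le1/20$. The total probability of leaving $\mathcal T_n(\tau,p)$ is therefore at most $1/4$.

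Next we compare the laws of the observations. If $\ell^*=\infty$, they coincide. Otherwise let $Y_1,Y_2,\dots$ be the observations at the times with $\zeta_t=1$. The other observations are independent of these and have the same law under both hypotheses. Under $P_1$, the density of $Y_i$ given its predecessors is
$$f_1^*+\epsilon v_i(f_1-f_2),\qquad v_i=P_1\{\omega_{i-1}\cdots\omega_{i-m+1}=1\mid Y_1,\dots,Y_{i-1}\}.$$

Condition also on the $\omega_j$ with $j\le i-m$. The remaining variables $\omega_{i-m+1},\dots,\omega_{i-1}$ affect at most $m-1$ factors of the likelihood of $Y_1,\dots,Y_{i-1}$, each by a ratio of at most $2$. Bayes' formula gives $v_i\le(2\epsilon)^{m-1}$.

Apply the chain rule for the Kullback–Leibler divergence and bound each term by the $\chi^2$ divergence. Since $\int(f_1-f_2)^2/f_1^*\le1/3$ and $\varepsilon_n^m\le2n^{-1/2}$, we get
$$\mathrm{KL}(P_1,P_0)\le\frac n{12}(2\epsilon)^{2m}\le\frac13(2c)^{2m}\le2c^2 .$$
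By Pinsker's inequality, the total variation distance is at most $c\le1/4$.

For any estimate, the probabilities under $P_0$ and $P_1$ of an error of at least $b_0\epsilon/\sqrt2$ thus sum to at least $3/4$. Trajectories outside the class account for at most $1/4$. So for some pair in $\mathcal T_n(\tau,p)$ such an error has probability at least $1/4>\alpha$.

*(d) The lower bound of order $\psi_n$.* This part is standard. Keep the trajectory $\bar\zeta$. Take a nonzero $\phi\in C_c^\infty(0,1)$ with integral zero, put $N=8\lceil n^{1/(2s+1)}\rceil$, and add to $f_1$ the function
$$u_\omega(x)=c_1N^{-s}\sum_{j=0}^{N-1}\omega_j\phi(Nx-j),\qquad\omega\in\{0,1\}^N .$$
For an integer $q\ge s$ we have $j^{2s}\le N^{2s}(1+(j/N)^{2q})$. Applying Bessel's inequality to $u_\omega$ and $u_\omega^{(q)}$ shows that $\sum_j j^{2s}\langle u_\omega,\varphi_j\rangle^2=O(c_1^2)$. For small $c_1$ the resulting families lie in $\mathcal F$. Their mutual distances are $\|u_\omega-u_{\omega'}\|$, and the divergences of the sample laws from the one with $\omega=0$ are $O(c_1^2N)$.

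There are $M\ge2^{N/8}$ words which, together with the zero word, are at mutual Hamming distances at least $N/8$ [15, Lemma 2.9]. The corresponding families are at distances at least a constant multiple of $\psi_n$.

We use the following consequence of [15, Theorem 2.5]. If $M+1\ge3$ hypotheses are at least $2u$ apart, and their divergences from one of them are at most $(\log M)/100$, then every estimate errs by at least $u$ with probability at least $1/4$ under one of them. For small $c_1$ this gives the required bound.

Finally, $\varepsilon_n$ decreases to $\inf_{\ell\ge1/p}\tau(\ell)^{1/\lfloor p\ell\rfloor}$. Since $p\ell/2\le\lfloor p\ell\rfloor\le\ell$, this limit vanishes exactly when $\inf_\ell\tau(\ell)^{1/\ell}=0$. ∎

Balancing $\tau(\ell)$ against $n^{-1/2}$ gives the following orders.

| $\tau(\ell)$ for $\ell\ge L_0$ | $\varepsilon_n$ |
|---|---|
| $q^\ell$, $0<q<1$ (geometric) | at least $q^{2/p}$ |
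| $\ell^{-\ell}$ (Poisson type) | of order $(\log\log n/\log n)^{1/p}$ |
| $\exp(-\ell^a)$, $a>1$ (Weibull type) | $\exp\{-(p^{-1}+o(1))(\tfrac12\log n)^{1-1/a}\}$ |

**Corollary 2.** *Let $\alpha,B,\delta$ be as in Theorem 2. Suppose there are exactly $K$ states, and all that is known about the trajectory is that each state occurs among any $L$ consecutive times, where $L>K$. Then the minimax error has the exact order*
$$n^{-s/(2s+1)}+n^{-1/(2(L-K+1))},$$
*with constants independent of $n$ and $L$. It tends to zero if and only if $L=o(\log n)$.*

**Proof.** Put $m=L-K+1$ and $p=m/L$. Let $\tau(\ell)=1$ for $\ell<L$ and $\tau(\ell)=0$ otherwise. Then $L_0=L$ and $\varepsilon_n=n^{-1/(2m)}$. The class lies in $\mathcal T_n(\tau,p)$, because $\nu_n(k)\le n-(K-1)\lfloor n/L\rfloor\le pn+K$.

The upper bound is (10) with $\ell=L$, since $b^{1/m}\le(Km)^{1/m}\le2K$. All trajectories used in the lower bounds belong to the present class. The constants there depend on $p$ only through $p_0=(L-K)/L\ge1/(K+1)$. ∎

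The gap between this uniform rate and the rate in Corollary 1(ii) resembles the gap found for finite parametric mixtures in [16].

We now turn to identification without smoothness. The observations may take values in any measurable space. A *representation* of the law of $\{X_t\}$ is a stationary controlling sequence with finitely many states, each of positive probability, together with distinct distributions $F_k$ that produce this law.

**Theorem 3.** *Two representations of the same law have the same set of conditional distributions, and hence the same number of states, in each of the following cases.*

*(i) Both satisfy (9), and in neither is a conditional distribution a mixture of the others.*

*(ii) Both controlling sequences are uniformly recurrent: for every word of positive probability there is a length such that, almost surely, the word occurs in every time interval of that length.*

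*(iii) Both have at most $K$ states, and in both the changes of state are almost surely at least $2K-1$ steps apart. The number $2K-1$ cannot be lowered.*

**Proof.** Primes refer to the second representation.

(i) Suppose $F_k$ is outside the convex hull of the $F'_j$. Separation in the finite-dimensional span of these measures gives a bounded measurable $g$ with $\int g\,dF_k=0$ and $\int g\,dF'_j\ge1$ for all $j$. Computing the same mean in both representations, we obtain
$$1\le E\prod_{t=1}^\ell g(X_t)\le\|g\|_\infty^\ell\,P\{\nu_\ell(k)=0\}$$
for all $\ell$, contrary to (9). By symmetry the two convex hulls coincide, and so do their extreme points.

(ii) Identify each state with its conditional distribution. Let $\Sigma$ be the set of two-sided sequences all of whose words have positive probability. By uniform recurrence, $\Sigma$ is a minimal closed invariant set of the shift $T$.

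Fix a word $w$ of $\Sigma$ of length $d$. We first find finitely many disjoint intervals of length $d$ such that every sequence in $\Sigma$ shows $w$ on one of them. If $\Sigma_0\subset\Sigma$ is minimal for $T^d$, then $\Sigma=\bigcup_{0\le j<d}T^j\Sigma_0$. One of these sets, say $\Sigma_1$, meets the cylinder $[w]$.

Since $\Sigma_1$ is minimal for $T^d$, there is an $M$ such that each $y\in\Sigma_1$ has $T^{di}y\in[w]$ for some $0\le i<M$. Each $x\in\Sigma$ has $T^jx\in\Sigma_1$ for some $0\le j<d$, and then also $T^{j(1+dM)}x\in\Sigma_1$. The intervals starting at $j(1+dM)+di$, with $0\le j<d$ and $0\le i<M$, therefore have the required property.

Put $F_w=F_{w_1}\otimes\dots\otimes F_{w_d}$. Suppose $F_w$ is outside the convex hull of the corresponding products for $\Sigma'$. Choose a bounded function $g$ of $d$ observations with mean zero under $F_w$ and mean at least $1$ under each of those products. The product of the values of $g$ on our intervals has mean zero in the first representation and mean at least $1$ in the second. This is impossible.

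So, for every $d$, the two convex hulls of products coincide. Any extreme point of this hull corresponds to a word common to $\Sigma$ and $\Sigma'$. By compactness $\Sigma\cap\Sigma'\ne\emptyset$, and by minimality $\Sigma=\Sigma'$.

(iii) Choose a bounded $g$ whose mean takes different values at the different distributions occurring in the two representations. Put $u_t=\int g\,dF_{\xi_t}$. Let $t_1<\dots<t_m$ with $t_m-t_1\le2K-1$. At most one change of state occurs between $t_1$ and $t_m$, so
$$\prod_{j=1}^mu_{t_j}=u_{t_1}^m+\sum_{j=1}^{m-1}\ \sum_{t_j\le t<t_{j+1}}u_t^j\big(u_{t+1}^{m-j}-u_t^{m-j}\big).$$
By stationarity,
$$E\prod_{j=1}^m g(X_{t_j})=Eu_1^m+\sum_{j=1}^{m-1}(t_{j+1}-t_j)\,c_{m,j},$$
where the $c_{m,j}$ do not depend on the times.

For $m\le2K-1$ we may take all gaps equal to $1$, or one gap equal to $2$ and the others equal to $1$. These choices determine the $c_{m,j}$, and then $Eu_1^m$. Thus $u_1$ and $u_1'$ have the same moments up to order $2K-1$. Each takes at most $K$ values, so their distributions coincide, by the Vandermonde determinant.

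For sharpness, put weights proportional to $\binom{2K-1}{i}$ on the points $i/(2K-1)$, $0\le i\le 2K-1$, using even $i$ for one distribution and odd $i$ for the other. These two distributions have $K$ atoms each and equal moments up to order $2K-2$. Cut time into blocks of length $2K-2$ with a uniform random phase. On each block draw an independent $u$ from the chosen distribution and use the conditional distribution $uG_1+(1-u)G_0$, where $G_0\ne G_1$ are fixed. The two representations give the same law. ∎

Part (iii) extends the threshold $2K-1$ of [10], and its moment-matching example, from known groups to unknown change points. For second moments, a similar extrapolation in the lag appears in [17].

Two limits of the results should be noted. First, convex position cannot be dropped from Theorem 1. If $f_3=(f_1+f_2)/2$, the trajectory $1,2,3,1,2,3,\dots$ gives the same law as the one in which each $3$ is replaced by a fair random choice of $1$ or $2$. Second, a Markov chain with positive transition probabilities does not satisfy (9), and we do not claim that our estimate is consistent for it. Theorem 2 shows that a geometric bound on the absences is not enough for any estimate, so for such chains further structure, such as the Markov property itself, has to be used.
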